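\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\args}{\mathcal{A}}
\newcommand{\attacks}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\title{A note on the exact limits of uniqueness in social abstract argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the simple product semantics, a social argumentation framework has a single model if it has at most three arguments, and may have several if it has four. We characterize the finite attack graphs all of whose subgraphs have a single model for all votes. We also determine the best uniform bound on the social supports that guarantees a single model, both for a given number of arguments and for a given number of attackers per argument.
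\end{abstract}

\section{Introduction}

The participants in an online debate attack each other's arguments and vote on them. Social abstract argumentation \cite{LM11} turns this information into a value for each argument by means of a system of equations. If the system has several solutions, the debate may have no well-defined ranking, so a designer needs to know when this can occur.

Formally, an \emph{attack graph} $G=\langle\args,\attacks\rangle$ is a finite directed graph, with self-attacks allowed, and $\attacks^-(a)$ is the set of attackers of $a$. Fix $\epsilon>0$. An argument $a$ with $v^+$ positive and $v^-$ negative votes has \emph{social support} $\tau_a=v^+/(v^++v^-+\epsilon)$. These numbers include $0$, are dense in $[0,1]$, and are always less than $1$. Throughout the note we use the \emph{simple product semantics}, in which a \emph{model} is a vector $x\in[0,1]^{\args}$ with
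\begin{equation}\label{eq:model}
x_a=F(x)_a:=\tau_a\prod_{b\in\attacks^-(a)}(1-\omega_{ba}x_b)\qquad\text{for all }a\in\args .
\end{equation}
In the setting of \cite{LM11}, votes are on arguments only and every $\omega_{ba}$ equals $1$. One may also allow votes on attacks, as proposed in \cite{EML13}; we then compute $\omega_{ba}$ by the same formula as $\tau_a$. Unless stated otherwise, our uniqueness results hold for every \emph{weighting} $\tau\in[0,1)^{\args}$, $\omega\in[0,1]^{\attacks}$, and so cover both settings. A model always exists, by Brouwer's theorem.

Leite and Martins proved that the model is unique when $|\attacks^-(a)|\,\tau_a<1$ for all $a$, and conjectured that it is always unique \cite[Theorem 13 and Conjecture 14]{LM11}. Amgoud et al.\ \cite{ABC17} established the conjecture for at most three arguments, and refuted it with four arguments of support $1/1.1$. Related work on modular semantics gives sufficient conditions in terms of Lipschitz constants \cite{Pot19}, recently refined by working within strongly connected components \cite{AGL26}.

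We give three exact results. First, the conjecture holds for a graph and all its subgraphs if and only if the graph avoids a configuration that we call a \emph{switch} (Section~\ref{sec:switch}). The other two results involve the numbers
\[
\theta_0=1,\qquad \theta_k=\frac{(k+1)^{k-1}}{k^k}\quad(k\ge1).
\]
The sequence is non-increasing, with $\theta_1=1$, $\theta_2=3/4$, $\theta_3=16/27$ and $k\theta_k\to e$. With $n$ arguments, the model is unique if all supports are at most $\theta_{\lfloor n/2\rfloor}$, and for every $n\geq4$ this bound is the best possible (Section~\ref{sec:size}). Each of these first two results contains the three-argument theorem of \cite{ABC17}. Finally, the bound $1/k$ of \cite{LM11} for an argument with $k\geq2$ attackers can be raised to $\theta_k$ and no further (Section~\ref{sec:degree}). Section~\ref{sec:discussion} draws some consequences for normalization.

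Several ingredients come from other fields. It is a general principle that multiple equilibria require a positive feedback cycle \cite{Sou03}, which here means an even cycle; switches refine this principle for \eqref{eq:model}. The number $\theta_k$ is the known threshold for draws in a game on a binomial branching tree \cite{HM19}, which corresponds to the scalar recursion $z\mapsto t(1-z)^k$. Our changes of variables are adapted from work on the hard-core model. Section~\ref{sec:size} uses the two-step $\log\log$ potential of Liu and Lu \cite{LL15}, and the idea of a real-valued degree from Chen, Liu and Yin \cite{CLY23}. Section~\ref{sec:degree} uses an analogue of the potential of \cite{LLY13}. The estimates needed for \eqref{eq:model} are proved below.

\section{Uniqueness holds on all subgraphs exactly when there is no switch}
\label{sec:switch}

Paths and cycles are directed and simple, and a \emph{subgraph} is obtained by deleting arguments and attacks. A graph $H$ is \emph{two-sided} if it is strongly connected, has at least one attack, and its arguments split into two \emph{camps} so that every attack joins one camp to the other. This split is unique. We write $H^-(a)$ for the set of attackers of $a$ in $H$, and call $a$ a \emph{junction} of $H$ if $|H^-(a)|\ge2$. A cycle of $H$ is \emph{mixed} if it contains a junction of $H$ from each camp. A \emph{switch} is a two-sided graph in which two distinct mixed cycles share an argument.

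\begin{proposition}\label{prop:switch}
For an attack graph $G$, the following are equivalent:
\begin{enumerate}
\item[(i)] no subgraph of $G$ is a switch;
\item[(ii)] every subgraph of $G$ has a unique model for all votes on its arguments;
\item[(iii)] $G$ has a unique model for all votes on its arguments and attacks.
\end{enumerate}
If (i) holds, the model is unique for every weighting. If (i) fails, then in both (ii) and (iii) some votes give at least three models.
\end{proposition}

A switch has a junction in each camp, so it has at least four arguments and at least six attacks. Hence every graph with at most three arguments, or at most five attacks, satisfies (i).

The first lemma locates the disagreement between two models. It will be used again in Section~\ref{sec:size}.

\begin{lemma}\label{lem:compare}
Let $x\ne y$ be models for the same weighting, and put $u_a=\min(x_a,y_a)$ and $v_a=\max(x_a,y_a)$. There is a two-sided subgraph $H$, whose attacks have positive weight, with $x_a>y_a$ on one camp and $x_a<y_a$ on the other, and with the following property. For each $a\in H$ we have $0<u_a<v_a<1$, and there is $\alpha_a\in(0,\tau_a]$ such that
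\begin{equation}\label{eq:compare}
v_a=\alpha_a\prod_{b\in H^-(a)}(1-\omega_{ba}u_b),\qquad
u_a\ge\alpha_a\prod_{b\in H^-(a)}(1-\omega_{ba}v_b).
\end{equation}
\end{lemma}

\begin{proof}
In any model all values are less than $1$, so the value of $a$ is positive exactly when $\tau_a>0$. Thus $0<u_a<v_a<1$ whenever $x_a\neq y_a$.

Let $P=\{a:x_a>y_a\}$ and $N=\{a:x_a<y_a\}$. Let $D$ be the graph on $P\cup N$ formed by the attacks of positive weight between $P$ and $N$, in either direction. For $a\in P$, put
\[
\alpha_a=\tau_a\prod_{b\in\attacks^-(a)\setminus N}(1-\omega_{ba}x_b).
\]
Since $y_b\le x_b$ outside $N$, Equation~\eqref{eq:model} gives \eqref{eq:compare} with $D$ in place of $H$. For $a\in N$, exchange the roles of $x$ and $y$. As $u_a<v_a$, every argument of $D$ has an attacker in $D$. Take for $H$ a strongly connected component of $D$ that no attack of $D$ enters from outside.
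\end{proof}

\begin{lemma}\label{lem:isswitch}
The graph $H$ of Lemma~\ref{lem:compare} is a switch.
\end{lemma}

\begin{proof}
We measure the disagreement at $a\in H$ in two ways:
\[
\lambda_a=\frac{v_a}{u_a},\qquad \delta_a=\frac{1-u_a}{1-v_a}.
\]
We claim that, for every $a\in H$ and every $c\in H^-(a)$, one of the following holds:
\begin{enumerate}
\item[(A)] $\lambda_b>\delta_a$ for some $b\in H^-(a)\setminus\{c\}$;
\item[(B)] $\lambda_c>\delta_a$ and $\lambda_c\delta_c>\lambda_a\delta_a$.
\end{enumerate}
For $b\in H^-(a)$ write $\bar u_b=\omega_{ba}u_b$ and $\bar v_b=\omega_{ba}v_b$. Then $\bar v_b=\lambda_b\bar u_b$ and $(1-\bar u_b)/(1-\bar v_b)\le\delta_b$. Let $U=\prod_b(1-\bar u_b)$ and $V=\prod_b(1-\bar v_b)$, so that $0<V<U<1$. From \eqref{eq:compare} and $\alpha_a<1$ we obtain
\begin{equation}\label{eq:UV}
\lambda_a\le\frac UV,\qquad
\delta_a\le\frac{1-\alpha_aV}{1-\alpha_aU}<\frac{1-V}{1-U}=:L .
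\end{equation}

Let $U',V'$ be the same products without the factor for $c$. If (A) fails, then $\bar u_b\le\bar v_b\le L\bar u_b$ for all $b\ne c$. Ordering these attackers arbitrarily, we get
\[
1-V'=\sum_i\bar v_i\prod_{j<i}(1-\bar v_j)\le L\sum_i\bar u_i\prod_{j<i}(1-\bar u_j)=L(1-U').
\]
The definition of $L$ reads $(1-V')+V'\bar v_c=L(1-U')+LU'\bar u_c$. It follows that $V'\bar v_c\ge LU'\bar u_c$, that is, $\lambda_c\ge LU'/V'$. Therefore $\lambda_c\geq L>\delta_a$, and
\[
\lambda_a\delta_a<L\,\frac UV\le L\,\frac{U'}{V'}\,\delta_c\le\lambda_c\delta_c .
\]
This proves the claim. We also note from \eqref{eq:UV} that
\begin{equation}\label{eq:single}
\lambda_a\le\delta_c\qquad\text{if }H^-(a)=\{c\}.
\end{equation}

Suppose now that $H$ is not a switch, so that each argument lies on at most one mixed cycle. Let $c(a)$ be the predecessor of $a$ on that cycle if there is one, and any element of $H^-(a)$ otherwise. Apply the claim with $c=c(a)$. If (A) holds, let $\pi(a)$ be an attacker $b$ as in (A); otherwise let $\pi(a)=c(a)$. In both cases $\lambda_{\pi(a)}>\delta_a$. The map $\pi$ has a periodic orbit, which runs backwards along a cycle $Z$ of $H$.
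\begin{itemize}
\item If $Z$ is mixed, then $\pi(a)=c(a)$ on $Z$, so (B) holds at every argument of $Z$. The product $\lambda\delta$ then increases strictly at each step of the orbit.
\item If $Z$ is not mixed, one camp has no junction on $Z$. For $a\in Z$ in the other camp, \eqref{eq:single} gives $\delta_a<\lambda_{\pi(a)}\le\delta_{\pi(\pi(a))}$. So $\delta$ increases strictly every two steps.
\end{itemize}
Both conclusions contradict periodicity.
\end{proof}

For the converse we first simplify the switch. In a two-sided graph with a junction, start at an argument $b$ and move to the unique attacker for as long as the current argument is not a junction. By strong connectivity we reach a junction, which we call the \emph{root} of $b$. A junction is its own root. We say that a two-sided graph is \emph{elementary} if each junction has exactly two attackers and there is a junction $w$ such that:
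\begin{itemize}
\item neither attacker of $w$ has root $w$;
\item every junction $a\ne w$ lies in the camp opposite to $w$, has one attacker with root $w$, and has its other attacker with root $w$ or $a$.
\end{itemize}

\begin{lemma}\label{lem:extract}
Every switch $H$ has an elementary subgraph.
\end{lemma}

\begin{proof}
An \emph{ear} of a subgraph $K$ is a path or cycle of $H$, of positive length, that starts and ends in $K$ and has no other argument and no attack in $K$. Adding an ear preserves strong connectivity.

Let $C\ne C'$ be mixed cycles that meet. On $C'$ there are two consecutive junctions in different camps. Let $f$ be the attack of $C'$ that enters the second of them. Tracing backwards from $f$ shows that every cycle through $f$ contains both junctions, and is therefore mixed.

An ear of $C$ from $s$ to $w$ forms a cycle with the part of $C$ from $w$ to $s$. We can choose an ear $E$ for which this cycle contains $f$. Indeed, if $f\notin C$, extend $f$ along $C'$ in both directions until $C$ is met. If $f\in C$, then $C-f$ and $C'-f$ are different paths with the same start and the same end. Follow $C'-f$ from its first departure from $C-f$ to its next argument on $C$. As paths are simple, that argument lies further along $C-f$, so this ear has the required property.

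The graph $K=C\cup E$ consists of a \emph{stem} from $w$ to $s$ (reduced to $w$ if $s=w$) and two \emph{arms} from $s$ to $w$. Its only junction is $w$, and the stem together with either arm is a mixed cycle of $H$. Call $a\in K$ \emph{opposed} if it is a junction of $H$ in the camp opposite to $w$. Every opposed $a$ is the end of an ear of $K$: take an attack $(b,a)$ of $H$ that is not in $K$, preceded by a shortest path from $K$ to $b$.

If the stem contains an opposed argument $a$, add to $K$ an ear ending at $a$. The junctions of the resulting graph are $w$ and $a$, both attackers of $w$ have root $a$, and the graph is elementary.

Otherwise the two arms contain opposed interior arguments $a_1$ and $a_2$. Let $T_i$ be the part of the $i$-th arm from $a_i$ (included) to $w$ (excluded). There are two cases.
\begin{itemize}
\item Some ear ending at some $a_i$ starts outside $T_i$. After adding it to $K$, both attackers of $a_i$ have root $w$, and the attackers of $w$ have roots $a_i$ and $w$. This graph is elementary, with $a_i$ as its distinguished junction.
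\item For $i=1,2$, every ear ending at $a_i$ starts in $T_i$. Choose one such ear $E_i$ for each $i$. Their interiors are disjoint, since otherwise following $E_2$ and then $E_1$ would give an ear from $T_2$ to $a_1$. In $K\cup E_1\cup E_2$, the attackers of $w$ have roots $a_1$ and $a_2$, and the attackers of $a_i$ have roots $w$ and $a_i$. This graph is elementary.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:three}
An elementary graph has at least three models for some votes on its arguments, and also for some votes on its arguments and attacks.
\end{lemma}

\begin{proof}
We first allow supports equal to $1$. If a junction $a\ne w$ has an attacker with root $a$, call that attacker $c_a$. It lies in the camp of $w$ and differs from $w$, so it is not a junction. The \emph{reference weighting} gives support $9/10$ to each $c_a$, support $1$ to all other arguments, and weight $1$ to all attacks.

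Take any weights in $[0,1]$ close to the reference, fix $x_w=z\in[0,1]$, and consider the equations of the other arguments. The value of a non-junction is an affine function of the value of its root, with slope at most its own support in absolute value. The equation of a junction $a\neq w$ thus says that $x_a$ is a fixed point of an affine self-map of $[0,1]$. This map is either constant or has slope at most $\tau_{c_a}<1$ in absolute value. So these equations have a unique solution, which is continuous in $z$ and in the weights. Let $\Phi(z)\in[0,1]$ be the resulting right-hand side of the equation of $w$. Each fixed point of $\Phi$ gives a model.

We now compute $\Phi$ for the reference weighting. A non-junction of support $1$ has value one minus the value of its attacker. Hence an attacker of a junction $a\ne w$ has value $z$ if its root is $w$, while $x_{c_a}=\frac9{10}(1-x_a)$. This gives
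\[
1-x_a=2z-z^2\quad\text{if $c_a$ does not exist},\qquad
1-x_a=\frac{10z}{1+9z}\quad\text{otherwise}.
\]
Let $b$ be an attacker of $w$, with root $a$. Then $1-x_b$ equals $x_{c_a}$ if the path from $a$ to $b$ passes through $c_a$, and equals $1-x_a$ otherwise. So $\Phi(z)$ is a product of two factors, each taken from
\[
2z-z^2,\qquad\frac{10z}{1+9z},\qquad\frac{9z}{1+9z}.
\]
Each factor is at most $10z$, and is at least $3/4$ at $z=1/2$. Therefore
\[
\Phi(1/200)<1/200,\qquad \Phi(1/2)>1/2 .
\]
These strict inequalities persist near the reference weighting. By density, they hold for some weighting given by votes, in either setting. Then $\Phi$ has a fixed point in each of $[0,\frac1{200})$, $(\frac1{200},\frac12)$ and $(\frac12,1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
If (i) holds, Lemmas~\ref{lem:compare} and~\ref{lem:isswitch} give uniqueness for every weighting of $G$ and of its subgraphs. If (i) fails, Lemmas~\ref{lem:extract} and~\ref{lem:three} give a subgraph and votes with at least three models, so (ii) fails. To see that (iii) fails, use the second part of Lemma~\ref{lem:three}, and give no positive vote to the arguments and attacks outside that subgraph.
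\end{proof}

\begin{example}[Small switches]
The six attacks
\[
a\leftrightarrow b,\qquad b\leftrightarrow c,\qquad c\to d,\qquad d\to a
\]
form a switch, with junctions $a,b$ and mixed cycles $ab$ and $abcd$. The path
\[
a\leftrightarrow b\leftrightarrow c\leftrightarrow d\leftrightarrow e
\]
is also a switch, with mixed cycles $bc$ and $cd$. Neither graph has a smaller switch as a subgraph, so each of them has at least three models for suitable votes on its arguments.
\end{example}

\begin{example}[Symmetric attacks]
Let $G$ be symmetric and without self-attacks. Then $G$ satisfies (i) if and only if its underlying undirected graph contains neither a cycle on four vertices nor a path on five vertices, induced or not. Indeed, each of these gives a switch. If both are absent, the undirected graph underlying any two-sided subgraph is a tree with at most two internal vertices, so the subgraph has at most one mixed cycle.
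\end{example}

In general, one should not expect a polynomial-time test.

\begin{proposition}\label{prop:hard}
Deciding whether an attack graph satisfies the conditions of Proposition~\ref{prop:switch} is coNP-complete. Deciding whether the graph itself has a unique model for all votes on its arguments is coNP-hard.
\end{proposition}

\begin{proof}
A switch, given with two of its mixed cycles, certifies that (i) fails. For hardness we use the following theorem \cite{FHW80}: given a directed graph with distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

Subdivide every edge of such a graph once, and call the result $D$. Form $G$ by adding the attack $t_1\to s_2$ and six new arguments with the attacks
\[
t_2\to\{g_1,g_2\}\to g_3\to g_4\to\{g_5,g_6\}\to s_1 .
\]
If the disjoint paths exist, their subdivisions and the new arguments induce an elementary subgraph with junctions $s_1$ and $g_3$. Apply Lemma~\ref{lem:three} to it, and give all other arguments support $0$. Then $G$ has several models with votes on arguments only, and in particular (i) fails.

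Conversely, suppose that $G$ contains a switch. It is not contained in $D$, because all junctions of a two-sided subgraph of $D$ are original vertices, and these lie in one camp. So some even cycle uses a new attack. The two added connections have odd lengths $1$ and $5$, while paths of $D$ between original vertices have even length. The cycle must therefore use both connections, and its remaining parts give the disjoint paths. Hence, if there are no such paths, $G$ has no switch and its model is always unique.
\end{proof}

\section{With $n$ arguments, uniqueness holds up to support $\theta_{\lfloor n/2\rfloor}$}
\label{sec:size}

We now allow any graph of a given size, and ask how large the supports may be.

\begin{proposition}\label{prop:size}
Let $n\ge2$ and $k=\lfloor n/2\rfloor$. If each strongly connected component of $G$ has at most $n$ arguments, and $\tau_a\le\theta_k$ for all $a$, then the model is unique. For $n\ge4$, the bound $\theta_k$ cannot be increased, even for graphs with exactly $n$ arguments and with votes on arguments only.
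\end{proposition}

For $n\le3$ we have $\theta_k=1$, so there is no restriction on the votes. The proof rests on one inequality. For $0<z<1$, put
\[
\ell(z)=-\log(1-z),\qquad h(z)=\frac{z}{(1-z)\,\ell(z)}.
\]
The function $h$ is increasing, since $h=(e^{\ell}-1)/\ell$.

\begin{lemma}\label{lem:key}
Let $1\le m\le k$, and let $0<t<1$ with $t\le\theta_k$. If $p_1,\dots,p_m\in(0,t]$ and $0<q\le t\prod_i(1-p_i)$, then
\[
h(q)\sum_{i=1}^m\frac{p_i}{1-p_i}\log\frac t{p_i}\le1 ,
\]
and equality is possible only if $q=1/(k+1)$.
\end{lemma}

\begin{proof}
Consider $\psi=\frac p{1-p}\log\frac tp$ as a function of $\ell=\ell(p)$, extended continuously by $\psi(0)=0$. We have
\[
\psi'(\ell)=e^\ell\log\frac tp-1,\qquad
\psi''(\ell)=e^\ell\Big(\log\frac tp-\frac{1-p}p\Big)<0 .
\]
Define $p\in(0,t]$ by $(1-p)^k=\prod_i(1-p_i)$, and put
\[
\xi=\frac p{1-p},\qquad\eta=\frac q{1-q},\qquad\mu=\frac{\log(t/p)}{\log(1+\eta)} .
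\]
Apply Jensen's inequality to $\ell(p_1),\dots,\ell(p_m)$ together with $k-m$ zeros. It shows that the expression in the lemma is at most $k\mu\xi\eta$.

Suppose that $k\mu\xi\eta\ge1$. The definition of $\mu$ and the hypothesis on $q$ give
\begin{equation}\label{eq:twobounds}
t=\frac{(1+\eta)^\mu}{1+1/\xi}\ge\frac{(1+\eta)^\mu}{1+k\mu\eta},
\qquad
t\ge\frac{(1+\xi)^k}{1+1/\eta}\ge\frac{(1+\xi)^k}{1+k\mu\xi}.
\end{equation}
The convex function $(1+s)^k$ lies above its tangent at $s=1/k$, that is,
\begin{equation}\label{eq:tangent}
(1+s)^k\ge\theta_k(1+k^2s)\qquad(s\ge0).
\end{equation}
For $k\ge2$, equality holds only at $s=1/k$. There are three cases.
\begin{itemize}
\item If $\mu<k$, the second part of \eqref{eq:twobounds} and \eqref{eq:tangent} give $t>\theta_k$, a contradiction.
\item If $\mu>k$, Bernoulli's inequality and \eqref{eq:tangent} give
\[
(1+\eta)^\mu>(1+\mu\eta/k)^k\ge\theta_k(1+k\mu\eta).
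\]
The first part of \eqref{eq:twobounds} again gives $t>\theta_k$.
\item If $\mu=k$, the first part of \eqref{eq:twobounds} and \eqref{eq:tangent} give $t\ge\theta_k$, so both are equalities. Thus $k\mu\xi\eta=1$ and $\theta_k=t<1$. Hence $k\ge2$ and $\eta=1/k$, which means $q=1/(k+1)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of the uniqueness statement in Proposition~\ref{prop:size}]
Suppose there are two models, and take $H,u,v,\alpha$ from Lemma~\ref{lem:compare}. As $H$ is strongly connected, one of its camps has at most $k$ arguments. Let $N$ be the other camp, so that $|H^-(b)|\le k$ for all $b\in N$. Let $t=\max_a\tau_a$.

Put $\varphi(z)=\log\ell(z)$, so that $z\varphi'(z)=h(z)$. Let
\[
\Delta=\max_{c\in N}\big(\varphi(v_c)-\varphi(u_c)\big)>0,
\]
and let $b\in N$ attain this maximum. For $c\in N$ and $s\in[0,1]$, define $z_c(s)$ by
\[
\varphi(z_c(s))=(1-s)\varphi(u_c)+s\varphi(v_c).
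\]
For $a\in H^-(b)$, set
\[
p_a(s)=\omega_{ab}\,\alpha_a\prod_{c\in H^-(a)}(1-\omega_{ca}z_c(s)),
\qquad
q(s)=\alpha_b\prod_{a\in H^-(b)}(1-p_a(s)).
\]
By \eqref{eq:compare}, $p_a(0)=\omega_{ab}v_a$ and $p_a(1)\le\omega_{ab}u_a$. Using \eqref{eq:compare} once more, $q(0)\le u_b$ and $q(1)\ge v_b$. Therefore
\begin{equation}\label{eq:gain}
\varphi(q(1))-\varphi(q(0))\ge\Delta .
\end{equation}

We now bound the derivative in $s$. Since $h$ is increasing, $z_c'/z_c\le\Delta/h(z_c)\le\Delta/h(\omega_{ca}z_c)$. Consequently
\[
-\frac{p_a'}{p_a}=\sum_{c\in H^-(a)}\frac{\omega_{ca}z_c}{1-\omega_{ca}z_c}\,\frac{z_c'}{z_c}
\le\Delta\sum_{c\in H^-(a)}\ell(\omega_{ca}z_c)
=\Delta\log\frac{\omega_{ab}\alpha_a}{p_a}\le\Delta\log\frac t{p_a}.
\]
Note that the number of attackers of $a$ does not appear in this bound. Lemma~\ref{lem:key} now gives
\[
(\varphi\circ q)'=h(q)\sum_{a\in H^-(b)}\frac{p_a}{1-p_a}\Big(-\frac{p_a'}{p_a}\Big)\le\Delta .
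\]
By \eqref{eq:gain} and continuity, equality holds for every $s$. The equality case of Lemma~\ref{lem:key} then makes $q$ constant, which contradicts \eqref{eq:gain}.
\end{proof}

The following example completes the proof of Proposition~\ref{prop:size}.

\begin{example}[The bound is optimal]\label{ex:sharp}
Let $k\ge2$. Take two camps of $k$ arguments, each argument attacking the whole opposite camp, and add an isolated argument if $n$ is odd. Give every argument the same support $t\in(\theta_k,1)$; votes can achieve values of $t$ arbitrarily close to $\theta_k$.

Let $g(z)=t(1-z)^k$, and let $z^*$ be its fixed point in $(0,1)$. The function $z/(1-z)^k$ is increasing and equals $\theta_k$ at $1/(k+1)$. So $z^*>1/(k+1)$, and
\[
g'(z^*)=-\frac{kz^*}{1-z^*}<-1 .
\]
Hence $g(g(z))-z$ is negative just to the left of $z^*$. It is positive at $0$, so it vanishes at some $z_0\in(0,z^*)$. Assigning to the two camps the values $(z^*,z^*)$, $(z_0,g(z_0))$ or $(g(z_0),z_0)$ gives three models.

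For $k=2$ this is the graph of \cite{ABC17}. It thus has several models as soon as $t>3/4$, whereas no graph on four or five arguments has several models when all supports are at most $3/4$.
\end{example}

\section{With $k$ attackers, uniqueness holds up to support $\theta_k$}
\label{sec:degree}

The same constants give a condition that can be checked argument by argument. Let $d(a)$ be the number of attackers of $a$ that lie in the strongly connected component of $a$.

\begin{proposition}\label{prop:degree}
If $\tau_a\le\theta_{d(a)}$ for all $a$, then the model is unique, and the iterates of $F$ converge to it from every point of $[0,1]^{\args}$. For no $k\ge2$ can $\theta_k$ be replaced by a larger number.
\end{proposition}

\begin{proof}
Optimality follows from Example~\ref{ex:sharp} with $n=2k$, where $d(a)=k$ for all $a$. For the rest we need an elementary inequality of a classical type. If $\beta_1,\dots,\beta_k>0$ have sum $B$, then
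\begin{equation}\label{eq:product}
\prod_{j=1}^k(1+\beta_j^2)\ge\theta_k(1+B^2),
\end{equation}
and for $k\ge2$ equality forces $\beta_j^2=1/k$ for all $j$.

To prove it, put $\beta_0=1/B$. For $0\le j\le k$, let $r_j=\sqrt k\,\beta_j$ and $\gamma_j=(r_j^2-1)/(k+1)$, so that $1+\beta_j^2=(1+1/k)(1+\gamma_j)$. Let $I=\{j:r_j\ge1\}$ and $J=\{j:r_j<1\}$. Within each of these sets the numbers $\gamma_j>-1$ have the same sign. Hence $\prod(1+\gamma_j)\ge1+\sum\gamma_j$ over each set, strictly if two of its terms are non-zero. Together with the Cauchy--Schwarz inequality, this gives
\[
(k+1)^2\prod_{j=0}^k(1+\gamma_j)\ge\Big(\sum_{j\in I}r_j^2+|J|\Big)\Big(|I|+\sum_{j\in J}r_j^2\Big)\ge\Big(\sum_{j=0}^kr_j\Big)^2=k\Big(B+\frac1B\Big)^2 .
\]
Thus $\prod_{j=0}^k(1+\beta_j^2)\ge\theta_k(B+1/B)^2$, and dividing by $1+B^{-2}$ gives \eqref{eq:product}. In case of equality, there is $\rho>0$ with $r_j=\rho$ on $I$ and $r_j=1/\rho$ on $J$. If $\rho\ne1$, all $\gamma_j$ are non-zero, so $|I|,|J|\le1$ and $k=1$. This proves the equality statement.

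Now let $\Omega=\bigcap_{m\geq1} F^m([0,1]^{\args})$. This is a decreasing intersection of non-empty compact sets, so $\Omega$ is non-empty and compact, and $F(\Omega)=\Omega$. It contains every model and every accumulation point of a sequence of iterates. It therefore suffices to show that $\Omega$ is a single point. On $\Omega$, the coordinate of an argument $b$ is $0$ if $\tau_b=0$, and lies in $(0,1)$ otherwise.

Suppose that $\Omega$ has several points. Choose a strongly connected component $K$ on which they do not all agree, and which is the first such component in a topological order. All points of $\Omega$ then agree on the attackers of $K$ outside $K$. Put $\chi(z)=\arcsin\sqrt z$, and let
\[
\Delta=\max\{|\chi(x_a)-\chi(y_a)|:x,y\in\Omega,\ a\in K\}>0 .
\]
Since $F(\Omega)=\Omega$, there are $x,y\in\Omega$ and $a\in K$ with $|\chi(F(x)_a)-\chi(F(y)_a)|=\Delta$.

Let $T$ be the set of attackers $b\in K$ of $a$ with $\omega_{ba}\tau_b>0$, and let $k=|T|$. Then $1\le k\le d(a)$. For $b\in T$ and $s\in[0,1]$, define $z_b(s)$ by $\chi(z_b(s))=(1-s)\chi(x_b)+s\chi(y_b)$, and put $p_b=\omega_{ba}z_b$. There is a constant $\alpha$, with $0<\alpha\le\tau_a\le\theta_k$, such that
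\[
q(s)=\alpha\prod_{b\in T}(1-p_b(s))
\]
satisfies $q(0)=F(x)_a$ and $q(1)=F(y)_a$. Since $\chi'(z)=1/(2\sqrt{z(1-z)})$, we have
\[
|p_b'|\le2\Delta\,\omega_{ba}\sqrt{z_b(1-z_b)}\le2\Delta\sqrt{p_b(1-p_b)} .
\]
Let $\beta_b=\sqrt{p_b/(1-p_b)}$ and $B=\sum_b\beta_b$. Then $|q'|\le2\Delta qB$, and \eqref{eq:product} gives
\[
q=\frac{\alpha}{\prod_b(1+\beta_b^2)}\le\frac1{1+B^2}.
\]
It follows that
\[
|(\chi\circ q)'|\le\Delta B\sqrt{\frac q{1-q}}\le\Delta .
\]
As $|\chi(q(1))-\chi(q(0))|=\Delta$, equality holds for every $s$. This requires $\theta_k=\alpha<1$, hence $k\ge2$, and also equality in \eqref{eq:product}. Then $B^2=k$ and $q=1/(k+1)$ for every $s$, which contradicts $\Delta>0$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Amgoud et al.\ \cite{ABC17} observed that dividing all supports by the number of arguments restores uniqueness, but lets unrelated arguments change a ranking. Proposition~\ref{prop:degree} suggests multiplying $\tau_a$ by $\theta_{d(a)}$ instead. The model is then unique and can be approximated by iteration. The value of an argument depends only on the part of the graph from which it can be reached, so ordinal independence is preserved. Supports are unchanged when $d(a)\le1$, and in particular on acyclic graphs. Smaller local factors would have similar properties, but Example~\ref{ex:sharp} shows that, for $d(a)\geq2$, no larger factor depending only on $d(a)$ guarantees uniqueness. For graphs without a switch, no normalization is needed for uniqueness.

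One question remains open. For a single graph with votes on arguments only, the absence of a switch is sufficient for uniqueness, but it is not necessary. Consider the complete graph without self-attacks, which contains a switch as soon as it has four arguments. Each of its models satisfies
\[
x_a(1-x_a)=\tau_a\prod_{b\in\args}(1-x_b),\qquad x_a+x_b<1\quad(a\ne b).
\]
Suppose that $x\neq y$ are models, with the product above at least as large for $x$ as for $y$. Then $x_a<y_a$ implies $y_a>1/2$, which can hold for only one argument $a$. One camp of the graph in Lemma~\ref{lem:compare} is thus a single argument, contrary to Lemma~\ref{lem:isswitch}. So complete graphs have a unique model for all votes on their arguments, and deleting attacks can destroy uniqueness. We have not characterized all the graphs that have a unique model in this weaker sense; by Proposition~\ref{prop:hard}, recognizing them is coNP-hard.

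\end{document}
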